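# The CP Rank of Spectral Images Under Endmember Variability: A Sharp Law for the LMN Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how large the canonical polyadic (CP) rank of a spectral image becomes under endmember variability. Ding and Fu describe such an image by $R$ block terms of rank $(L,M,N)$, one per material (the LMN model). Decomposing generic materials separately takes at least $LMN/(L+M+N-2)$ rank-one terms each. We show that unrelated materials can share their terms. When the number of bands is fixed and $R\to\infty$, a generic LMN tensor has CP rank at most
$$\Big(\frac{N}{N+1}(L+M)+o(1)\Big)R .$$
This is the exact asymptotic rank whenever the spatial factors are linearly independent and $(L+M)/(N+1)$ is an integer dividing $L$ and $M$. For $L=M$, variability therefore raises the asymptotic rank by a factor smaller than two. We also show that this saving forces minimal CP decompositions to mix the materials. Finally, we give a regime of hyperspectral super-resolution in which the coupled LMN model recovers the image almost surely, while the coupled CP model fails to identify it at every rank.

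**Keywords.** endmember variability, block-term decomposition, tensor rank, Koszul flattening, hyperspectral super-resolution.

## 1. Introduction

Hyperspectral super-resolution (HSR) combines a spatially coarse hyperspectral image (HSI) with a spectrally coarse multispectral image (MSI). The two observations do not determine the desired super-resolution image (SRI), so a structural model is needed. Recovery guarantees are known for the canonical polyadic decomposition (CPD) [2], the Tucker model [3], and block terms of rank $(L,L,1)$ [4, 5].

The last of these models gives each material a single spectrum. In real scenes the spectrum of a material changes from pixel to pixel, an effect called *endmember variability* (EV). Ding and Fu [1] accommodate EV with the rank-$(L,M,N)$ block terms of De Lathauwer [6], in which the spectra of a material range over an $N$-dimensional space. They prove recovery results for this LMN model. They also argue that the CPD can absorb EV through a larger rank, though without physically meaningful factors, and they compare the models by numerical fitting.

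This leaves a basic question. *By how much does EV raise the CP rank, and what is lost by using the CPD at that rank?*

### 1.1. Challenges in Comparing CPD and LMN

The natural guess is that the ranks of the materials add up. In the identifiable regime of [1], different materials occupy independent subspaces in both spatial modes, and their cores are unrelated. Under this guess, the CP rank would grow almost linearly with $N$ when $L$ and $M$ are large.

The guess is hard to test by standard means. LMN tensors form a thin subset of their ambient space, so generic-rank formulas do not determine their rank. Flattening methods certify at most about $L+M$ terms per material. We show that the flattening bound is the correct one when there are many materials.

### 1.2. Contributions

- **A Sharp Rank Law.** We construct exact real CPDs of generic LMN tensors with $N(L+M)/(N+1)+o(1)$ terms per material. This is the main result. Under a divisibility condition, the count matches the Koszul flattening lower bound, so it determines both rank and border rank asymptotically.

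- **Loss of Interpretability.** We prove a lower bound on the number of materials in which an average term of a minimal CPD takes part. For $L=M\gg N$ and many materials, the bound is about $(N+1)/4$.

- **Separation in Recoverability.** We give conditions, with an MSI of fewer than $N$ bands, under which the LMN model identifies the SRI and no choice of CP rank does. The proof relies on the sharp constant in the rank law.

**Notation.** All arrays are real, tensors are underlined, and $[n]=\{1,\dots,n\}$. The symbols $\circ$, $\otimes$, $\times_n$ and $\dagger$ denote the outer product, Kronecker product, mode-$n$ product and pseudoinverse. The CP rank is written $\operatorname{rank}(\underline X)$. The border rank $\operatorname{brank}(\underline X)$ is the least $F$ such that $\underline X$ is a limit of tensors of rank at most $F$. For $\underline X\in\mathbb R^{I\times J\times K}$ and $x\in\mathbb R^K$, put
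$$\underline X[x]=\sum_{k=1}^K x_k\,\underline X(:,:,k).$$
For tensors with the same third dimension, $\operatorname{bdiag}_r(\underline X_r)$ is the tensor whose $k$th slice is block diagonal with blocks $\underline X_r(:,:,k)$. A family of arrays is *generic* if its entries are drawn from a jointly absolutely continuous distribution.

## 2. Background

### 2.1. Problem Setting

An image with $R$ materials and $K$ bands follows the LMN model if
$$\underline Y=\sum_{r=1}^R \underline D_r\times_1A_r\times_2B_r\times_3C_r\in\mathbb R^{I\times J\times K},\tag{2.1}$$
where $\underline D_r\in\mathbb R^{L\times M\times N}$, $A_r\in\mathbb R^{I\times L}$, $B_r\in\mathbb R^{J\times M}$ and $C_r\in\mathbb R^{K\times N}$. The case $N=1$ has no EV.

Set $A=[A_1,\dots,A_R]$, $B=[B_1,\dots,B_R]$ and $\underline G_r=\underline D_r\times_3C_r$. Then
$$\underline Y=\operatorname{bdiag}_r(\underline G_r)\times_1A\times_2B.\tag{2.2}$$
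Under the conditions $I\ge LR$ and $J\ge MR$ used in [1], generic $A$ and $B$ have full column rank. In that case $\underline Y$ and $\operatorname{bdiag}_r(\underline G_r)$ have the same CP rank.

In HSR, the SRI $\underline Y_{\rm S}\in\mathbb R^{I_{\rm M}\times J_{\rm M}\times K_{\rm H}}$ is observed through
$$\underline Y_{\rm H}=\underline Y_{\rm S}\times_1P_1\times_2P_2,\qquad \underline Y_{\rm M}=\underline Y_{\rm S}\times_3P_{\rm M}.\tag{2.3}$$
The matrices $P_1\in\mathbb R^{I_{\rm H}\times I_{\rm M}}$, $P_2\in\mathbb R^{J_{\rm H}\times J_{\rm M}}$ and $P_{\rm M}\in\mathbb R^{K_{\rm M}\times K_{\rm H}}$ are fixed, known, and of full row rank. A tensor is *consistent* if it produces the same two observations as $\underline Y_{\rm S}$.

### 2.2. Existing Rank Bounds for Block Tensors

**One material at a time.** The tensors of rank at most $F$ in $\mathbb R^{L\times M\times N}$ form a set of dimension at most $F(L+M+N-2)$. A generic core therefore has rank at least
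$$g=\Big\lceil\frac{LMN}{L+M+N-2}\Big\rceil\tag{2.4}$$
almost surely. If each rank-one term must stay inside one block, the optimal count is the sum of the block ranks. This restricted rank is studied in [13].

**Additivity.** When the blocks are independent in all three modes, additivity is Strassen's direct sum problem. It fails for special tensors, both for border rank [10] and for rank [11]. A recent preprint treats additivity for generic complex cubical tensors [12]. In our setting the blocks share their third mode.

The rank of tensors with two slices is classical [9], as is the generic rank of square tensors with three slices [8]. For many *identical* blocks, rectangular matrix multiplication [14] gives $\max\{L,M\}^{1+o(1)}$ terms per block. For unrelated generic blocks, we know of no earlier upper bound that improves on the order of $g$.

**Lower bounds.** The Koszul flattenings of Landsberg and Ottaviani [15] extend Strassen's commutator bound [8]. They certify border rank $(2p+1)n/(p+1)$ for suitable $n\times n\times(2p+1)$ tensors with $p+1$ dividing $n$ [16, 17]. Kothari, Moitra and Wein [18] analyze rectangular formats and the limits of the method. Our lower bound is an application of this known technique. The new part is the matching decomposition.

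## 3. The CPD Under EV: Expressiveness, Interpretability, and Recoverability

### 3.1. CP Rank of the LMN Model

Define
$$\rho=\frac{N}{N+1}(L+M),\qquad \kappa=\max\{u(\ell+m-1):\ u\ell\le L,\ um\le M,\ \ell+m\le N+1\},$$
where $u,\ell,m$ range over the positive integers.

**Definition 3.1 (Aligned Ranks).** The triple $(L,M,N)$ is *aligned* if $(L+M)/(N+1)$ is an integer that divides $L$ and $M$.

For example, $(L,L,N)$ is aligned when $N$ is odd and $(N+1)/2$ divides $L$. The upper bound holds with or without alignment.

**Theorem 3.2 (Upper Bound).** *Fix $L,M,N\ge1$ and $K\ge2$, and let $d=N(LM+K)+1$. There is a constant $\beta=\beta(L,M,N,K)$ with the following property. For every $R$, if $\{\underline D_r,C_r\}_{r=1}^R$ is generic, then almost surely*
$$\operatorname{rank}(\underline Y)\le\rho R+\beta R^{1-1/d}$$
*for all $A$ and $B$. The same bound holds for the border rank of every tensor of the form (2.1).*

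*Proof.* The construction is described in Section 4 and verified in Appendix A. ∎

**Theorem 3.3 (CP Rank of LMN).** *In the generic setting of Theorem 3.2, assume that $N\le K$ and that $A$ and $B$ have full column rank. Then, almost surely,*
$$\kappa R\le\operatorname{brank}(\underline Y)\le\operatorname{rank}(\underline Y)\le\rho R+\beta R^{1-1/d}.$$
*If $(L,M,N)$ is aligned, then $\kappa=\rho$, and hence*
$$\operatorname{rank}(\underline Y)=\frac{N}{N+1}(L+M)\,R+O(R^{1-1/d}).$$
*For any triple with $\max\{L,M\}\le N\min\{L,M\}$, we have $\rho-\kappa<2\lceil (L+M)/(N+1)\rceil-1$.*

*Proof.* See Appendix B. ∎

The constant $\rho$ does not depend on the number of bands. For $L=M$, an image without EV has rank $LR$, and in the aligned case $N$-dimensional variability multiplies this asymptotically by $2N/(N+1)<2$. Decomposing the materials separately would multiply it by at least about $N/2$ when $L\gg N$.

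### 3.2. Numerical Illustration

Table 1 evaluates these quantities. Every row except the second is aligned.

**Table 1.** Rank-one terms per material.

| $(L,M,N)$ | Separate decomposition, at least $g$ | Lower bound $\kappa$ | Asymptotic upper bound $\rho$ |
|---|---|---|---|
| $(30,30,3)$ | 45 | 45 | 45 |
| $(30,30,4)$ | 59 | 45 | 48 |
| $(20,30,4)$ | 47 | 40 | 40 |
| $(30,30,5)$ | 72 | 50 | 50 |
| $(30,30,9)$ | 121 | 54 | 54 |
| $(30,30,59)$ | 454 | 59 | 59 |

### 3.3. Interpretability of Minimal CPDs

Consider any CPD $\underline Y=\sum_{i=1}^F a_i\circ b_i\circ c_i$. Let $a_i^{(r)}\in\mathbb R^L$ and $b_i^{(r)}\in\mathbb R^M$ be the $r$th blocks of $A^\dagger a_i$ and $B^\dagger b_i$. Term $i$ *takes part in material $r$* if both blocks are nonzero. Let $w_i$ be the number of such materials.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, almost surely every CPD of $\underline Y$ satisfies $\sum_i w_i\ge gR$. In particular, every minimal CPD satisfies*
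$$\frac1F\sum_{i=1}^F w_i\ \ge\ \frac{g}{\rho+\beta R^{-1/d}}.$$

*Proof.* Apply the $r$th block rows of $A^\dagger$ and $B^\dagger$ in the spatial modes, and $C_r^\dagger$ in the spectral mode. This gives $\underline D_r=\sum_i a_i^{(r)}\circ b_i^{(r)}\circ C_r^\dagger c_i$. By (2.4), at least $g$ of these terms are nonzero. Sum over $r$ and use Theorem 3.2. ∎

For $L=M$, we have $g>\rho$ whenever $(L-2)(N-3)>2$. With enough materials, no minimal CPD can then be sorted into groups that each describe one material.

### 3.4. Recoverability Guarantees

The rank per material increases strictly with $N$. An MSI with fewer than $N$ bands therefore has substantially smaller rank than the SRI, and a small HSI cannot make up the difference.

**Theorem 3.5 (Separation of LMN and CPD).** *Fix an aligned triple $(L,M,N)$ and band numbers satisfying*
$$\max\{\lceil L/M\rceil+\lceil M/L\rceil,\,3\}\le K_{\rm M}<N\le K_{\rm H}.$$
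*Let $\delta=(L+M)\big(\frac1{K_{\rm M}+1}-\frac1{N+1}\big)>0$. There is an $R_0$, depending only on these parameters, for which the following holds. Let $\underline Y_{\rm S}$ follow (2.1) with generic factors and $R\ge R_0$, and suppose that*
$$I_{\rm M}\ge LR,\quad J_{\rm M}\ge MR,\quad \Big\lfloor\frac{I_{\rm H}}{L}\Big\rfloor\Big\lfloor\frac{J_{\rm H}}{M}\Big\rfloor\ge R,\quad K_{\rm H}\min\{I_{\rm H},J_{\rm H}\}\le\frac{\delta R}{4}.$$
*Then, almost surely:*

*(a) $\underline Y_{\rm S}$ is the only consistent tensor of the form (2.1) with the given $L,M,N,R$.*

*(b) Some consistent tensor $\underline Y'$ has $\operatorname{rank}(\underline Y')\le\operatorname{rank}(\underline Y_{\rm S})-\delta R/2$.*

*Proof.* See Appendix C. ∎

Consequently, no rank parameter $F$ lets the coupled CPD identify this SRI. If $F<\operatorname{rank}(\underline Y_{\rm S})$, the SRI is outside the model. Otherwise $\underline Y'$ is a second exact fit.

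The size conditions hold for all large $R$ when, for example, $I_{\rm H}=L\lceil\sqrt R\rceil$ and $J_{\rm H}=M\lceil\sqrt R\rceil$. They also hold for large $R$ when $I_{\rm M}=LR$, $J_{\rm M}=MR$, and the downsampling ratio is a sufficiently large constant.

**Remark 3.6.** Part (a) adapts the recovery argument of [1]. Part (b) is the new assertion. It does not conflict with the CPD guarantees of [2], which assume that the CP factors themselves are generic.

## 4. Design of the Decomposition

Write $\underline X\preceq\underline X'$ if there are constant matrices $U,V$ with $\underline X[x]=U\underline X'[x]V$ for all $x$. This relation is transitive, is preserved by $\operatorname{bdiag}$, and implies $\operatorname{rank}(\underline X)\le\operatorname{rank}(\underline X')$.

The construction has three steps. Each uses evaluation and interpolation of polynomials, a classical tool of bilinear complexity [20].

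### 4.1. Bordered Blocks

For $t\in\mathbb R^K$ and $\underline H\in\mathbb R^{L\times M\times K}$, define the *bordered block* $\underline E(t,\underline H)$ by
$$\underline E(t,\underline H)[x]=\begin{bmatrix}\underline H[x]&(t^\top x)I_L\\ (t^\top x)I_M&0\end{bmatrix}.$$
This is a form of the standard square-zero commuting extension; see [19]. A single bordered block can have large rank. However, many of them with sufficiently different vectors $t$ cost only about $L+M$ terms each.

Let $h(e)=\binom{e+K-1}{K-1}$ be the dimension of the space of forms of degree $e$ on $\mathbb R^K$.

**Lemma 4.1.** *Suppose that forms of degree $e$ can take arbitrary prescribed values at $t_1,\dots,t_T\in\mathbb R^K$. Then, for all $\underline H_1,\dots,\underline H_T$,*
$$\operatorname{rank}\big(\operatorname{bdiag}_{j\in[T]}\underline E(t_j,\underline H_j)\big)\le LT+M\,h(e+1).$$

### 4.2. Obtaining $N+1$ Materials from $N$ Bordered Blocks

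Let $\xi=(\underline D,C)\in\mathbb R^{d-1}$. Write $D_n$ for the slices of $\underline D$ and $c_n$ for the columns of $C$. For $z\in\mathbb R$, define $\underline G(\xi,z)\in\mathbb R^{L\times M\times K}$ by
$$\underline G(\xi,z)[x]=\sum_{n=1}^N\lambda_n(z)\,(c_n^\top x)\,D_n,\qquad \lambda_n(z)=\prod_{j\in[N]\setminus\{n\}}(z-j).$$
The next lemma is the source of the factor $N/(N+1)$.

**Lemma 4.2.** *For every $\xi$ there are $\underline H_1,\dots,\underline H_N$ such that, for any distinct $z_0,\dots,z_N$,*
$$\operatorname{bdiag}_{0\le i\le N}\underline G(\xi,z_i)\ \preceq\ \operatorname{bdiag}_{n\in[N]}\underline E(c_n,\underline H_n).$$

### 4.3. Replacing Unrelated Materials by Related Ones

Lemma 4.2 concerns materials that share the same $\xi$, which generic materials do not. The last step replaces the given materials by a slightly larger family that we are free to arrange into such groups.

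Write $\theta=(\xi,z)\in\mathbb R^d$ and fix an integer $q\ge1$. Let $\mathcal V$ be the space of polynomials of degree at most $q-1$ in each coordinate of $\theta$. Let $\mathcal W$ be the space of polynomials of degree at most $q$ in each coordinate of $\xi$ and at most $q+N-2$ in $z$.

**Lemma 4.3.** *Suppose that elements of $\mathcal V$ can take arbitrary prescribed values at $\theta_1,\dots,\theta_R$. Suppose also that no nonzero element of $\mathcal W$ vanishes on the finite set $S\subset\mathbb R^d$. Then*
$$\operatorname{bdiag}_{r\in[R]}\underline G(\theta_r)\ \preceq\ \operatorname{bdiag}_{\theta\in S}\underline G(\theta).$$

Since $\dim\mathcal W/\dim\mathcal V\to1$ as $q\to\infty$, this replacement has asymptotically negligible cost.

**Remark 4.4.** The result concerns many materials and a fixed number of bands. Our error term is negligible only when $R$ is at least exponential in $d$. The four-material scenes of [1] have $K\ge NR$, and Theorem 3.2 gives no improvement there.

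Some saving does occur at moderate sizes. Since $\underline G_r\preceq\underline E(t_r,\underline G_r)$ for any $t_r$, Lemma 4.1 can be used alone. Take $L=M=30$, $N=K=13$ and $R=h(3)=455$. The lemma gives at most $150R$ terms, whereas separate decomposition requires at least $165R$.

## 5. Conclusion and Future Works

We determined the asymptotic CP rank of generic LMN tensors with aligned ranks and gave two-sided bounds for the other ranks. The CPD represents EV with far fewer terms than a count for each material suggests. This saving requires terms that mix the materials, and the CPD can fail to identify an SRI that the LMN model recovers.

Two questions remain open. The first is the exact constant without alignment. For even $L=M$ and $N=4$, our bounds are $1.5L$ and $1.6L$. The second is how many materials are needed before the rank approaches its limit, and in particular whether a number polynomial in $K$ suffices.

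## Appendix A. Proof of Theorem 3.2

We use two standard facts.

**(F1)** We have $\operatorname{rank}(\underline X)\le F$ if and only if all entries of $\underline X[x]y$ are linear combinations, with constant coefficients, of $F$ products $(c_i^\top x)(b_i^\top y)$. This restates the definition of CP rank.

**(F2)** Let $\mathcal P$ be a finite-dimensional space of polynomials. For almost every choice of $n$ points, the evaluation map $\mathcal P\to\mathbb R^n$ has rank $\min\{n,\dim\mathcal P\}$. Indeed, as long as the kernel contains a nonzero polynomial, adding a point outside its zero set raises the rank by one. Some minor of the required size is therefore a nonzero polynomial in the points.

### A.1. Proof of Lemma 4.1

By (F1), we must compute the vectors
$$\underline H_j[x]\,y_j+(t_j^\top x)\,y_j'\qquad\text{and}\qquad(t_j^\top x)\,y_j,\qquad j\in[T],\tag{A.1}$$
from the inputs $y_j\in\mathbb R^M$ and $y_j'\in\mathbb R^L$.

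Fix a right inverse of the evaluation map at $t_1,\dots,t_T$. It gives an $\mathbb R^M$-valued form $p(\tau)$ of degree $e$, linear in $(y_1,\dots,y_T)$, with $p(t_j)=y_j$. Set
$$f(\tau)=(\tau^\top x)\,p(\tau).$$
By (F2), we can fix $h(e+1)$ points whose values determine every form of degree $e+1$. Evaluating $f$ at these points takes $Mh(e+1)$ products. All coefficients of $f$ are constant linear combinations of these products. Hence so are
$$f(t_j)=(t_j^\top x)\,y_j\qquad\text{and}\qquad\partial_kf(t_j)=x_ky_j+(t_j^\top x)\,\partial_kp(t_j).$$

The first identity supplies the second vector in (A.1). With $H_{jk}=\underline H_j(:,:,k)$, the second identity gives
$$\underline H_j[x]\,y_j+(t_j^\top x)\,y_j'=\sum_{k=1}^KH_{jk}\,\partial_kf(t_j)+(t_j^\top x)\Big(y_j'-\sum_{k=1}^KH_{jk}\,\partial_kp(t_j)\Big).$$
The vector in parentheses has $L$ entries, each linear in $(y,y')$ and independent of $x$. Each $j$ therefore requires $L$ further products. ∎

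### A.2. Proof of Lemma 4.2

Let $\underline H_n=\partial_z\underline G(\xi,z)|_{z=n}$. Given $y_0,\dots,y_N\in\mathbb R^M$, let $p(z)$ be the vector polynomial of degree at most $N$ with $p(z_i)=y_i$. The polynomial
$$f(z)=\underline G(\xi,z)[x]\,p(z)$$
has degree at most $2N-1$. Since $\lambda_j(n)=0$ for $j\ne n$, we have $\underline G(\xi,n)[x]=\lambda_n(n)(c_n^\top x)D_n$ for $n\in[N]$. Consequently,
$$\underline E(c_n,\underline H_n)[x]\begin{bmatrix}p(n)\\ \lambda_n(n)D_n\,p'(n)\end{bmatrix}=\begin{bmatrix}f'(n)\\ (c_n^\top x)\,p(n)\end{bmatrix},\qquad f(n)=\lambda_n(n)D_n\cdot(c_n^\top x)\,p(n).$$

The inputs to the $N$ bordered blocks are linear in $(y_0,\dots,y_N)$. Their outputs determine $f(n)$ and $f'(n)$ linearly for all $n\in[N]$. By Hermite interpolation, these $2N$ vectors determine $f$ linearly, and hence determine
$$f(z_i)=\underline G(\xi,z_i)[x]\,y_i,\qquad i=0,\dots,N.$$
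None of these linear maps depends on $x$. They provide the matrices $V$ and $U$ in the definition of $\preceq$. ∎

### A.3. Proof of Lemma 4.3

Given $y_1,\dots,y_R\in\mathbb R^M$, choose $p\in\mathcal V^M$, linearly in these inputs, with $p(\theta_r)=y_r$. The entries of $\underline G(\theta)$ have degree at most one in each coordinate of $\xi$ and at most $N-1$ in $z$. Thus $f(\theta)=\underline G(\theta)[x]\,p(\theta)$ belongs to $\mathcal W^L$.

Applying the blocks indexed by $S$ to the inputs $p(\theta)$ gives the values of $f$ on $S$. Evaluation on $S$ is injective on $\mathcal W$, so a fixed linear map recovers $f$ from these values. Evaluating $f$ at $\theta_r$ gives $\underline G(\theta_r)[x]\,y_r$. ∎

### A.4. Completion of the Proof

Take $q=\lceil R^{1/d}\rceil$, so that $\dim\mathcal V=q^d\ge R$.

*Step 1: Represent the given materials.* For $z\notin[N]$, let $\sigma_z(\xi)$ be obtained from $\xi$ by dividing each $D_n$ by $\lambda_n(z)$. With $\xi_r=(\underline D_r,C_r)$, we then have $\underline G(\sigma_z(\xi_r),z)=\underline G_r$. The map
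$$(\xi_r,z_r)_{r\in[R]}\longmapsto(\theta_r)_{r\in[R]},\qquad\theta_r=(\sigma_{z_r}(\xi_r),z_r),$$
is a diffeomorphism of the open set on which all $z_r\notin[N]$, so it preserves null sets. By (F2) and Fubini's theorem, for almost every $(\xi_1,\dots,\xi_R)$ there are $z_1,\dots,z_R$ such that the points $\theta_r$ satisfy the first hypothesis of Lemma 4.3.

*Step 2: Choose the replacement family.* Put
$$\mu=\Big\lceil\frac{q+N-1}{N+1}\Big\rceil,\qquad Q=(q+1)^{d-1},\qquad T=N\mu Q,$$
and let $e$ be the least nonnegative integer with $h(e)\ge T$. Choose points $\xi_{\alpha,i}\in\mathbb R^{d-1}$, for $\alpha\in[\mu]$ and $i\in[Q]$, with two properties:

1. For each $\alpha$, no nonzero polynomial of degree at most $q$ in each coordinate vanishes at all of $\xi_{\alpha,1},\dots,\xi_{\alpha,Q}$.
2. The $T$ columns of the $C$-parts of all the $\xi_{\alpha,i}$, listed as $t_1,\dots,t_T$, satisfy the hypothesis of Lemma 4.1.

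By (F2), each property holds for almost every choice, so both can be met.

Let $Z_1,\dots,Z_\mu\subset\mathbb R$ be disjoint sets of size $N+1$, and put
$$S=\{(\xi_{\alpha,i},z):\ \alpha\in[\mu],\ i\in[Q],\ z\in Z_\alpha\}.$$
Suppose that $w\in\mathcal W$ vanishes on $S$. By property 1, $w(\cdot,z)$ is identically zero for every $z\in\bigcup_\alpha Z_\alpha$. There are $\mu(N+1)\ge q+N-1$ such values, which exceeds the degree of $w$ in $z$. Hence $w=0$, and the second hypothesis of Lemma 4.3 holds.

*Step 3: Combine the lemmas.* The set $S$ consists of $\mu Q$ groups of $N+1$ points, and Lemma 4.2 applies to each group. Together with (2.2) and Lemma 4.3, this gives
$$\underline Y\ \preceq\ \operatorname{bdiag}_r(\underline G_r)\ \preceq\ \operatorname{bdiag}_{\theta\in S}\underline G(\theta)\ \preceq\ \operatorname{bdiag}_{j\in[T]}\underline E(t_j,\underline H_j)$$
for suitable $\underline H_j$. By property 2 and Lemma 4.1,
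$$\operatorname{rank}(\underline Y)\le LT+M\,h(e+1).\tag{A.2}$$

*Step 4: Count the terms.* All implied constants below depend only on $L,M,N,K$. Since $\mu\le(q+2N)/(N+1)$ and $q\le R^{1/d}+1$,
$$T\le\frac{N}{N+1}\big(R^{1/d}+2N+1\big)^d=\frac{N}{N+1}R+O(R^{1-1/d}).$$
As $T\ge2$, we have $e\ge1$ and $h(e-1)<T$. The function $h$ is a polynomial of degree $K-1\ge1$. Therefore $e=O(T^{1/(K-1)})$, and
$$h(e+1)=h(e-1)+O(e^{K-2})\le T+O(T^{1-1/(K-1)}).$$
Because $K-1\le d$, substitution into (A.2) proves the rank bound.

Finally, the tuples $(\xi_1,\dots,\xi_R)$ covered by Step 1 have full measure and are therefore dense. Every tensor of the form (2.1) is thus a limit of tensors that satisfy the rank bound. This proves the border rank statement. ∎

## Appendix B. Proof of Theorem 3.3

Let $(u,\ell,m)$ attain $\kappa$, and put $s=\ell+m-1\le N\le K$. Let $\epsilon_1,\dots,\epsilon_s$ be the standard basis of $\mathbb R^s$. For $\Gamma\subseteq[s]$, let $\epsilon_\Gamma$ be the corresponding basis vector of the exterior algebra. Let $W_k$ be the matrix of the map $v\mapsto\epsilon_k\wedge v$ from $\Lambda^{\ell-1}\mathbb R^s$ to $\Lambda^{\ell}\mathbb R^s$. The Koszul flattening [15, 18] is
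$$\Phi(\underline X)=\sum_{k=1}^s\underline X(:,:,k)\otimes W_k.$$

Exterior multiplication by a nonzero vector has rank $\nu=\binom{s-1}{\ell-1}$ on $\Lambda^{\ell-1}\mathbb R^s$. Thus $\Phi$ sends each rank-one tensor to a matrix of rank at most $\nu$. By linearity and the lower semicontinuity of matrix rank,
$$\operatorname{rank}\Phi(\underline Y)\le\nu\operatorname{brank}(\underline Y).$$
Since $A$ and $B$ have full column rank, (2.2) also gives
$$\operatorname{rank}\Phi(\underline Y)=\sum_{r=1}^R\operatorname{rank}\Phi(\underline G_r).$$
It now suffices to find one pair $(\underline D,C)$ with $\operatorname{rank}\Phi(\underline D\times_3C)=us\nu$. A minor of that size is then a nonzero polynomial, so it is nonzero for every $r$ almost surely.

Choose $U_1,\dots,U_s\in\mathbb R^{L\times u}$ such that the columns of any $\ell$ of them are jointly independent. Choose $V_1,\dots,V_s\in\mathbb R^{M\times u}$ with the same property for any $m$ of them. Vandermonde columns with distinct nodes achieve this, because $u\ell\le L$ and $um\le M$. Set $D_k=U_kV_k^\top$ for $k\le s$, set the remaining slices to zero, and take $C=[I_N,0]^\top$. Then
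$$\Phi(\underline D\times_3C)=\sum_{|\Gamma|=\ell-1}\ \sum_{k\notin\Gamma}\pm\,(U_k\otimes\epsilon_{\Gamma\cup\{k\}})(V_k\otimes\epsilon_\Gamma)^\top=\widehat U\widehat V^\top.$$
Here $\widehat U$ and $\widehat V$ have one block of $u$ columns for each of the $s\nu$ pairs $(\Gamma,k)$.

Group the blocks of $\widehat U$ by the set $\Gamma\cup\{k\}$. Different groups occupy disjoint rows, and each group involves $\ell$ distinct matrices $U_k$. Hence $\widehat U$ has full column rank. Group the blocks of $\widehat V$ by $\Gamma$. Each group involves $s-(\ell-1)=m$ distinct matrices $V_k$, so $\widehat V$ has full column rank as well. The product therefore has rank $us\nu$, and $\operatorname{brank}(\underline Y)\ge usR=\kappa R$ almost surely.

The upper bound is Theorem 3.2. It remains to compare $\kappa$ with $\rho$. Every admissible triple $(u,\ell,m)$ satisfies
$$u(\ell+m-1)=u(\ell+m)\Big(1-\frac1{\ell+m}\Big)\le(L+M)\Big(1-\frac1{N+1}\Big)=\rho.$$
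In the aligned case, equality holds for $u=(L+M)/(N+1)$, $\ell=L/u$ and $m=M/u$.

For the last assertion, take $u=\lceil(L+M)/(N+1)\rceil$. The hypothesis gives $u\le\min\{L,M\}$, so $\ell=\lfloor L/u\rfloor$ and $m=\lfloor M/u\rfloor$ are positive. They also satisfy $\ell+m\le N+1$. Thus $\kappa\ge L+M-3u+2$, while $\rho<L+M-u+1$. Subtracting gives $\rho-\kappa<2u-1$. ∎

## Appendix C. Proof of Theorem 3.5

We use the following uniqueness result.

**Lemma C.1** ([7, Corollary 2.6], in the form used in [1]). *Let $\underline X=\sum_{r=1}^R\underline X_r\times_1A_r\times_2B_r\in\mathbb R^{I\times J\times K}$, where $\underline X_r\in\mathbb R^{L\times M\times K}$ and the factors are generic. Suppose that $I\ge LR$, $J\ge MR$ and $K\ge\max\{\lceil L/M\rceil+\lceil M/L\rceil,3\}$. Then, almost surely, every representation of $\underline X$ with the same sizes has the same pairs of subspaces $(\operatorname{range}A_r,\operatorname{range}B_r)$, up to order.*

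The MSI has the form
$$\underline Y_{\rm M}=\sum_{r=1}^R\underline X_r\times_1A_r\times_2B_r,\qquad \underline X_r=\underline D_r\times_3(P_{\rm M}C_r).$$
Since $K_{\rm M}<N$, the matrix $P_{\rm M}C_r$ has full row rank for almost every $C_r$. For such $C_r$, the linear map $\underline D_r\mapsto\underline X_r$ is onto. By Fubini's theorem, the family $\{\underline X_r,A_r,B_r\}_{r=1}^R$ is generic.

**Part (a).** Let $\underline Y^\star$ be a consistent tensor of the form (2.1). Lemma C.1, applied to the MSI, shows that its spatial subspaces agree with those of $\underline Y_{\rm S}$. Hence
$$\underline Y^\star-\underline Y_{\rm S}=\sum_r\underline\Delta_r\times_1A_r\times_2B_r$$
for some $\underline\Delta_r\in\mathbb R^{L\times M\times K_{\rm H}}$. Consistency with the HSI gives
$$\sum_r(P_1A_r)\,\underline\Delta_r(:,:,k)\,(P_2B_r)^\top=0\qquad\text{for every }k.$$

We claim that the map $(\Delta_1,\dots,\Delta_R)\mapsto\sum_r(P_1A_r)\Delta_r(P_2B_r)^\top$ is injective almost surely. It suffices to check this for one choice of $A$ and $B$. By assumption, an $I_{\rm H}\times J_{\rm H}$ array contains $R$ disjoint $L\times M$ tiles. Since $P_1$ and $P_2$ are onto, we may choose $A_r$ and $B_r$ so that the map places $\Delta_r$ in the $r$th tile. This map is injective, which proves the claim. Therefore every $\underline\Delta_r$ vanishes, and $\underline Y^\star=\underline Y_{\rm S}$.

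**Part (b).** Let $\Pi=P_{\rm M}^\dagger P_{\rm M}$, and define
$$\underline Y'=\underline Y_{\rm M}\times_3P_{\rm M}^\dagger+\underline Y_{\rm H}\times_1P_1^\dagger\times_2P_2^\dagger\times_3(I_{K_{\rm H}}-\Pi).$$
Then $\underline Y'\times_3P_{\rm M}=\underline Y_{\rm M}$. By (2.3), we also have
$$\underline Y'\times_1P_1\times_2P_2=\underline Y_{\rm H}\times_3\Pi+\underline Y_{\rm H}\times_3(I_{K_{\rm H}}-\Pi)=\underline Y_{\rm H}.$$
Thus $\underline Y'$ is consistent. Decomposing the HSI slice by slice gives
$$\operatorname{rank}(\underline Y')\le\operatorname{rank}(\underline Y_{\rm M})+K_{\rm H}\min\{I_{\rm H},J_{\rm H}\}\le\operatorname{rank}(\underline Y_{\rm M})+\delta R/4.$$

To bound the rank of the MSI, draw Gaussian matrices $\Omega_r\in\mathbb R^{K_{\rm M}\times K_{\rm M}}$ independently of everything else, and write $\underline X_r=(\underline X_r\times_3\Omega_r^{-1})\times_3\Omega_r$. The pairs $(\underline X_r\times_3\Omega_r^{-1},\Omega_r)$ form a generic family. Theorem 3.2, with both $N$ and $K$ replaced by $K_{\rm M}$, yields almost surely
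$$\operatorname{rank}(\underline Y_{\rm M})\le\frac{K_{\rm M}}{K_{\rm M}+1}(L+M)R+o(R)=(\rho-\delta)R+o(R).$$
The error term is deterministic, and we choose $R_0$ so that it is at most $\delta R/4$ for $R\ge R_0$. Then $\operatorname{rank}(\underline Y')\le\rho R-\delta R/2$.

Finally, $A$ and $B$ have full column rank almost surely, and $(L,M,N)$ is aligned. Theorem 3.3 gives $\operatorname{rank}(\underline Y_{\rm S})\ge\rho R$, which proves (b). ∎
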